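# A short proof of compact LP formulations for a class of convex Choquet integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Lesca, Minoux and Perny on minimizing Choquet integrals. It concerns the class $\mathcal C_K$ of set functions whose Choquet integral is a linear function minus a nonnegative combination of Lorenz terms, that is, sums of the $p$ smallest among at most $K$ coordinates. For fixed $K$, this class can be recognized in polynomial time, and its members admit linear programming formulations of polynomial size. The class $\mathcal C_3$ contains all cubic submodular functions. For every $K\ge3$, the class $\mathcal C_K$ contains the negatives of the $K$-additive, $(K-1)$-monotone capacities, and for these the formulation has size polynomial in the input even when $K$ is not fixed. The proof uses neither the Möbius transform of the Lorenz terms nor LP duality.

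*Keywords:* Choquet integral; Lovász extension; Submodular function; Linear programming; Compact formulation

## 1. Introduction

This note gives a short derivation of the linear programming (LP) formulations obtained by Lesca, Minoux and Perny [5] for minimizing a Choquet integral, or Lovász extension, over a polyhedron or a mixed integer set. These formulations are *compact*: they add only polynomially many variables and constraints. They apply to a class $\mathcal C_K$ of submodular functions which, for fixed $K$, can be recognized in polynomial time. The main conclusions of [5, Section 4] are collected in Theorem 1 below.

The proof in [5], which is the only proof of the complete statement known to us, goes through the Möbius transform. Each Lorenz term is expanded into minima by solving a triangular system of binomial relations between order statistics. The resulting alternating coefficients are assembled into a membership test. Each term is then linearized by dualizing a continuous knapsack problem, and submodularity is deduced from Lovász's convexity theorem [6]. The quadratic and cubic cases are treated separately, the latter through a characterization due to Billionnet and Minoux [1]. The case of $(K-1)$-monotone capacities is sketched.

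Our contribution is to show that the expansion, the dualization and these two cited results can all be dispensed with. We regard a Lorenz term as a minimum of subset sums. A representation by such terms is valid as soon as it is valid at the 0–1 vectors with at most $K$ ones, provided the set function has degree at most $K$. This is already a polynomial membership test. A minimum of subset sums is then linearized with a single variable, and one substitution settles all the special cases. The only external result needed is the polynomial solvability of linear programs [4].

The ingredients are elementary, and several have been used before. The closest idea is that of Stobbe and Krause [8, Appendix C], who test decomposability into concave functions of cardinality by writing one equation for each of the $2^n$ subsets. Up to linear terms, our test is theirs restricted to sets of size at most $K$, a restriction justified by a folklore interpolation property. The description of Lorenz terms by subset sums is standard (see e.g. [9]), as is the passage from 0–1 vectors to arbitrary vectors [6]. The absorption of positive terms by negative ones goes back to [1], and our identity (9) is the 0–1 form of an identity in [5, Remark 4]. In related recent work, Grabisch and Tiwary [3] give an explicit extended formulation for the cores of a class of $K$-additive games.

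Section 2 fixes the notation. Section 3 states and proves the theorem. Section 4, which is not needed for that proof, recovers the explicit formulas of [5], including its linearization of Lorenz terms with many coordinates.

## 2. Definitions and basic properties

Let $E=\{1,\dots,n\}$. All set functions $v:2^E\to\mathbb R$ satisfy $v(\emptyset)=0$. We write $\mathbb 1_A$ for the characteristic vector of $A$, $x(A)=\sum_{i\in A}x_i$ and $t^+=\max\{t,0\}$. A set function is *submodular* if, for each $j$, the increment $v(A\cup\{j\})-v(A)$ is nonincreasing in $A\subseteq E\setminus\{j\}$.

Given $x\in\mathbb R^n_+$, choose a permutation $\sigma$ with $x_{\sigma(1)}\ge\dots\ge x_{\sigma(n)}$. Put $A_i=\{\sigma(1),\dots,\sigma(i)\}$ and $\delta_i=x_{\sigma(i)}-x_{\sigma(i+1)}$, where $x_{\sigma(n+1)}=0$. Then

$$x=\sum_{i=1}^n\delta_i\mathbb 1_{A_i},\qquad\text{and by definition}\qquad C_v(x)=\sum_{i=1}^n\delta_i\,v(A_i).\tag{1}$$

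The *Choquet integral* $C_v$ depends linearly on $v$ and satisfies $C_v(\mathbb 1_A)=v(A)$.

Let $u_S(A)$ equal $1$ if $S\subseteq A$ and $0$ otherwise. Every set function has a unique expansion

$$v=\sum_{\emptyset\ne S\subseteq E}m(S)\,u_S.\tag{2}$$

The coefficients $m(S)$ are its *Möbius masses*. We say that $v$ has *degree at most $K$*, or is *$K$-additive*, if $m(S)=0$ whenever $|S|>K$. In algorithmic statements, $v$ is given by the list of its nonzero masses, assumed rational. We denote by $Q^+$ (resp. $Q^-$) the family of sets $S$ with $|S|\ge2$ and $m(S)>0$ (resp. $m(S)<0$).

**Property 2.1.** *A set function of degree at most $K$ which vanishes on all sets of size at most $K$ is identically zero.*

**Proof.** Otherwise take an inclusion-minimal set $S$ with $m(S)\neq0$. Then $|S|\le K$ and $v(S)=m(S)\ne0$. □

Following [2,5], we call $-v$ *$k$-monotone* when

$$\sum_{S:\,A\subseteq S\subseteq B}m(S)\le0\qquad\text{for all }A\subseteq B\subseteq E\text{ with }2\le|A|\le k.\tag{3}$$

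For $A=\{i,j\}$, the sum equals $v(B)-v(B\setminus\{i\})-v(B\setminus\{j\})+v(B\setminus\{i,j\})$. Hence $-v$ is 2-monotone whenever $v$ is submodular.

For $1\le p\le|S|$, the *Lorenz term* $L_p^S(x)$ is the sum of the $p$ smallest coordinates of $x$ indexed by $S$:

$$L^S_p(x)=\min\{x(T):T\subseteq S,\ |T|=p\}.\tag{4}$$

**Definition 1.** A set function $v$ belongs to $\mathcal C_K$ if there are $\alpha\in\mathbb R^n$ and weights $q_p^S\ge0$ such that

$$C_v(x)=\sum_{i=1}^n\alpha_ix_i-\sum_{S,p}q_p^S\,L_p^S(x)\qquad\text{for all }x\in\mathbb R^n_+.\tag{5}$$

Here and below, $\sum_{S,p}$ runs over $S\subseteq E$ and $1\le p<|S|\le K$. We call $(\alpha,q)$ a *representation* of $v$.

This is the class of [5, Definition 2], since $L_1^S(x)=\min_{i\in S}x_i$ and $L^S_{|S|}$ is linear.

## 3. Compact LP formulation

With a representation $(\alpha,q)$ and a solution set $X\subseteq\mathbb R^n_+$, we associate the following program. It has one extra continuous variable $z_p^S$ for each nonzero weight $q_p^S$.

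$$(\mathbf{CF})\quad\begin{cases}\text{Minimize }\displaystyle\sum_{i=1}^n\alpha_ix_i-\sum_{S,p}q_p^S\,z_p^S\\[1mm] \text{s.t.}\quad z_p^S\le x(T)\qquad(q^S_p>0,\ T\subseteq S,\ |T|=p)\\[1mm] \phantom{\text{s.t.}}\quad x\in X.\end{cases}$$

**Theorem 1.** *Let $K\ge2$.*

(i) *For fixed $K$, one can decide in polynomial time whether $v\in\mathcal C_K$, and compute a representation if so.*

(ii) *Every $v\in\mathcal C_K$ is submodular. For any representation and any $x\in X$, the minimum over $z$ in* (CF) *equals $C_v(x)$. For fixed $K$,* (CF) *has $O(n^K)$ extra variables and constraints.*

(iii) *Let $K\ge3$, not necessarily fixed. If $v$ has degree at most $K$ and $-v$ is $(K-1)$-monotone, then $v\in\mathcal C_K$. One can compute in polynomial time a representation for which* (CF) *has at most $|Q^-|+|Q^+|$ extra variables and at most $\sum_{S\in Q^-}|S|+\binom K2|Q^+|$ extra constraints.*

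Thus, if $v\in\mathcal C_K$ with $K$ fixed, or if $v$ is as in (iii), minimizing $C_v$ over a polyhedron given by rational inequalities is a linear program of polynomial size. Integrality conditions in $X$ carry over unchanged.

Part (iii) includes the other cases considered in [5]:

- With $K=3$, it applies to all quadratic and cubic submodular functions. Each positive cubic term costs one variable and three constraints, against four variables and three constraints in formulation (CF2) of [5].
- With $Q^+=\emptyset$, condition (3) holds for every $k$. This covers the negatives of belief functions of any degree, and gives formulation (CF1) of [5].

### 3.1. Recognition of the class $\mathcal C_K$

The vector $\mathbb 1_A$ has $|S\setminus A|$ zeros in $S$. The values of a Lorenz term at 0–1 vectors are therefore

$$\varphi_p^S(A):=L_p^S(\mathbb 1_A)=(p-|S\setminus A|)^+.\tag{6}$$

In particular $\varphi_1^S=u_S$. These values are all that the membership test requires.

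**Proposition 1.** *For any $\alpha$ and $q$, identity* (5) *is equivalent to*

$$v(A)=\alpha(A)-\sum_{S,p}q_p^S\,\varphi^S_p(A)\qquad\text{for all }A\subseteq E.\tag{7}$$

*This in turn holds if and only if $v$ has degree at most $K$ and*

$$v(A)=\alpha(A)-\sum_{S,p}q_p^S\,(p-|S\setminus A|)^+\qquad\text{for }1\le|A|\le K.\tag{8}$$

**Proof.** Setting $x=\mathbb 1_A$ in (5) gives (7). Conversely, write $x$ as in (1), and let $T$ consist of the last $p$ elements of $S$ in the order $\sigma$. The vectors $x,\mathbb 1_{A_1},\dots,\mathbb 1_{A_n}$ are all nonincreasing along $\sigma$, so $T$ attains the minimum (4) for each of them. Hence

$$L_p^S(x)=x(T)=\sum_i\delta_i\,|A_i\cap T|=\sum_i\delta_i\,\varphi_p^S(A_i).$$

Multiplying (7) at $A=A_i$ by $\delta_i$ and summing over $i$ now gives (5).

Next, $\varphi_p^S(A)$ depends only on $A\cap S$, so its expansion (2) involves only subsets of $S$. The right-hand side of (7) thus has degree at most $K$, and (7) forces the same for $v$. When $v$ has degree at most $K$, Property 2.1 applied to the difference of the two sides shows that (8) implies (7). □

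**Proof of Theorem 1(i).** Check the degree of $v$, then solve (8) subject to $q\ge0$. For fixed $K$, this system has $O(n^K)$ equations and unknowns. Its coefficients are integers of absolute value at most $K$, and each $v(A)$ is a sum of at most $2^K$ masses. It can therefore be solved in polynomial time [4]. □

### 3.2. Validity of the formulation (CF)

**Proof of Theorem 1(ii).** By (4), the constraints on $z_p^S$ say exactly that $z_p^S\le L_p^S(x)$. Since $q\ge0$, the objective is smallest when equality holds throughout, and its value is then $C_v(x)$ by (5). For fixed $K$ there are $O(n^K)$ pairs $(S,p)$, each with at most $2^K$ constraints.

By (6), adding an element $j\notin A$ to $A$ raises $\varphi^S_p$ by $1$ if $j\in S$ and $|S\setminus A|\le p$, and by $0$ otherwise. This increment is nondecreasing in $A$, so $v$ is submodular by (7). □

### 3.3. The case of cubic submodular functions and of $(K-1)$-monotone capacities

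Here a representation can be written down without solving (8).

**Proof of Theorem 1(iii).** Taking $A=B$ in (3) shows that every $S\in Q^+$ has size $K$. For such a set,

$$\varphi_2^S=\sum_{j\in S}u_{S\setminus\{j\}}-(K-2)\,u_S,\tag{9}$$

because both sides take the value $2$, $1$ or $0$ at $A$ according as $|S\setminus A|$ is $0$, $1$ or larger. Use (9) to eliminate $u_S$ from (2) for each $S\in Q^+$. Since $u_T=\varphi_1^T$, we obtain

$$v=\sum_{i=1}^n m(\{i\})\,u_{\{i\}}+\sum_{|T|\ge2,\ T\notin Q^+}\tilde m(T)\,\varphi_1^T-\sum_{S\in Q^+}\frac{m(S)}{K-2}\,\varphi_2^S.\tag{10}$$

If $|T|\ne K-1$, then $\tilde m(T)=m(T)\le0$. If $|T|=K-1$, then

$$\tilde m(T)=m(T)+\frac1{K-2}\sum_{S\in Q^+,\,S\supset T}m(S)\ \le\ m(T)+\sum_{S\in Q^+,\,S\supset T}m(S)\ \le\ 0.$$

The last inequality is (3) with $A=T$ and $B=T\cup\{j:T\cup\{j\}\in Q^+\}$, since sets of size greater than $K$ have no mass.

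Thus (10) has the form (7) with $q\ge0$, and $v\in\mathcal C_K$. As $m(T)\le\tilde m(T)\le0$, only sets $T\in Q^-$ contribute to the middle sum of (10), so all coefficients are computable in polynomial time. In (CF), each contributing $T$ gives one variable and $|T|$ constraints, and each $S\in Q^+$ gives one variable and $\binom K2$ constraints. □

This completes the proof of Theorem 1.

## 4. Other forms of the formulation and of the membership test

We now check that the explicit formulas of [5] are also obtained in a few lines.

### 4.1. Lorenz terms with many coordinates

Formulation (CF) spends $\binom{|S|}p$ constraints on $L_p^S$. If a representation with large sets $S$ is given, the following linearization is preferable. It is due to Ogryczak and Tamir [7], and is derived by duality in [5, Proposition 7].

**Proposition 2.** *For $1\le p\le|S|$,*

$$L_p^S(x)=\max_{t,\lambda}\Big\{pt-\sum_{j\in S}\lambda_j\ :\ t-\lambda_j\le x_j,\ \ \lambda_j\ge0\quad(j\in S)\Big\}.$$

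**Proof.** Let $T$ index $p$ smallest coordinates of $x$ in $S$. Every feasible $(t,\lambda)$ satisfies

$$pt-\sum_{j\in S}\lambda_j\le\sum_{j\in T}(t-\lambda_j)\le x(T).$$

Both inequalities are tight for $t=\max_{j\in T}x_j$ and $\lambda_j=(t-x_j)^+$. □

Applying this to the terms of (5) with $p\ge2$ gives formulations (CF2) and (CF3) of [5]. Whatever the value of $K$, each such term costs $|S|+1$ variables and $|S|$ constraints, apart from sign conditions.

**Remark 1.** Under the assumptions of Theorem 1(iii), one variable and $|S|$ constraints suffice for every $S\in Q^-\cup Q^+$. Indeed, for $S\in Q^+$ and $j\in S$, condition (3) gives $m(S\setminus\{j\})\le-m(S)<0$, so $S\setminus\{j\}\in Q^-$. Keep $z_1^T$ and its constraints for all $T\in Q^-$, even those of weight zero, and replace the constraints on $z_2^S$ by

$$z_2^S\le x_j+z_1^{S\setminus\{j\}}\qquad(j\in S).$$

Since $L_2^S(x)=\min_{j\in S}\{x_j+L_1^{S\setminus\{j\}}(x)\}$, the componentwise largest feasible $z$ is still given by $z_p^S=L_p^S(x)$.

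### 4.2. The membership test in terms of Möbius masses

The test of [5] compares the masses of the two sides of (7), whereas (8) compares their values. To recover it, we compute the masses of $\varphi_p^S$. We use the convention $\binom ab=0$ for $b>a$.

**Proposition 3.** *Let $1\le p<|S|$ and $r=|S|-p$. The mass of $\varphi_p^S$ at a set $T\subseteq S$ with $|T|\ge2$ is*

$$(-1)^{|T|-r-1}\binom{|T|-2}{r-1}.$$

*All its other masses are zero.*

**Proof.** By (6), $\varphi_p^S(A)=g(|A\cap S|)$ with $g(i)=(i-r)^+$. Only subsets of $S$ carry mass. By Möbius inversion, the mass of a subset of size $t$ is

$$\sum_{i=0}^t(-1)^{t-i}\binom ti g(i)=\Delta^tg(0),$$

where $\Delta g(i)=g(i+1)-g(i)$. This vanishes for $t\le1$. Moreover, $\Delta^2g$ equals $1$ at $r-1$ and $0$ at all other integers. Hence, for $t\ge2$, the sum expressing $\Delta^{t-2}(\Delta^2g)(0)$ reduces to $(-1)^{t-r-1}\binom{t-2}{r-1}$. □

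Taking Choquet integrals gives the expansion of $L_p^S$ into minima [5, Proposition 4]. Equating masses in (7) gives $\alpha_i=m(\{i\})$ and

$$m(T)+\sum_{S,p:\ S\supseteq T}(-1)^{|T|-|S|+p-1}\binom{|T|-2}{|S|-p-1}\,q_p^S=0\qquad(2\le|T|\le K).$$

The weight $q_1^T\ge0$ occurs only in the equation for $T$, with coefficient $1$. It is a slack variable, so replacing "$=$" by "$\le$" does not affect feasibility. For $v$ of degree at most $K$, this yields the criterion of [5, Proposition 6].

## 5. Conclusions

For fixed $K$, both the recognition of $\mathcal C_K$ and the compact formulation of its Choquet integrals follow from writing a Lorenz term as a minimum of subset sums. Evaluating this expression at small sets gives the membership test, and reading it as a list of upper bounds gives the linear program. Identity (9) then covers the cubic submodular functions and the negatives of $K$-additive, $(K-1)$-monotone capacities, with at most one extra variable per nonlinear monomial.

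Like the original result, Theorem 1 does not cover all submodular functions of degree four or more. The corresponding question for cores of $K$-additive, $\ell$-monotone games, with fixed $K\ge4$ and $2\le\ell\le K-2$, is posed in [3].
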